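# Informativeness of the Pairwise Heat Kernel Distance for Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many graphs can be told apart by the pairwise heat kernel distance, the second order compatibility term of Hu, Rustamov and Guibas. For connected graphs on $n$ nodes and diffusion time $t$, we show that the logarithm of this number is $n/t+n/\sqrt t$, up to polylogarithmic factors, over the whole range $1/n\le t\lesssim n^2$. The upper bound comes from a compression theorem. Every such graph has a weighted skeleton with about $n/\sqrt t$ nodes and $n/t+n/\sqrt t$ edges that reproduces each row of its heat kernel in total variation from time $t$ on. The lower bound comes from showing that, at every large time, the heat kernel distance contains a copy of the adjacency distance on $n/\sqrt t$ nodes. We also solve the associated quadratic assignment problem to any fixed accuracy in time $\exp(\tilde O(n/\sqrt t))$. The power of $n$ in this exponent is optimal under the Exponential Time Hypothesis.

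## 1 Introduction

Graph matching is often posed as an integer quadratic program (IQP), in which a correspondence pays for every pair of nodes whose relationship it distorts. A useful cost should ignore small changes to a graph and still separate graphs that differ.

Hu, Rustamov and Guibas [13] proposed to measure this distortion with the heat kernel $k_t$. They showed that their cost, divided by $t$, tends to the adjacency cost as $t\to0$, and argued that increasing $t$ makes it more stable. They also observed that informativeness is hard to define for general graphs. For the heat kernel, injectivity is not a useful definition, since the exact kernel at any one time determines the graph. What smoothing removes is the ability to separate graphs at a fixed tolerance.

Our goal is to measure this loss. We define informativeness as the logarithm of the largest number of graphs that the IQP keeps pairwise apart, and we determine it up to polylogarithmic factors. It is of order $n^2$ at time $1/n$, decays like $n/t$ until time $1$, and decays like $n/\sqrt t$ afterwards. Thus at time $1$ the heat kernel of any connected unweighted graph, however dense, carries only polylogarithmically many bits per node.

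The analysis has three further outcomes. First, it gives a condition under which spectral approximation of Laplacians implies total variation approximation of heat kernels. Second, it yields a small sparse model of the heat flow on any graph. Third, it determines how much easier the IQP becomes as $t$ grows.

Section 2 discusses earlier work. Section 3 states the main theorem and the results behind its upper bound. Section 4 relates the heat kernel and adjacency distances, and Section 5 treats the IQP. All proofs are in the supplementary material at the end.

## 2 Related Work

Sun et al. [24] introduced the heat kernel signature and proved an informativeness theorem for exact data on manifolds. Mémoli [19], and Chowdhury and Needham [7], compared heat kernels by Gromov–Wasserstein distances. Hammond et al. [11] compared them in Frobenius norm, and Koke et al. [15] used heat kernel comparisons to relate graphs of different resolutions. We know of no earlier estimate of the number of graphs that the cost of [13] separates.

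Our upper bound is closest to graph sparsification. Spielman and Teng [23] introduced spectral sparsifiers, and Batson et al. [4] obtained ones of linear size. Cheng et al. [6] and Ahmadinejad et al. [1] treated powers of random walks. Kyng et al. [16] sparsified Schur complements, and Loukas [18] studied spectral coarsening. These guarantees concern quadratic forms, and they do not control the $\ell^1$ error charged by the IQP. Ding and Peres [9], and Hermon and Peres [12], showed that total variation mixing can be sensitive even to mild reweighting. Clustering similar rows of $k_t$ does control the $\ell^1$ error, but the resulting block matrix has about $n^2/t$ entries, the square of our bound for $t\ge1$.

On the algorithmic side, Arora et al. [2] approximated quadratic assignment with bounded coefficients to error $\alpha n^2$ in time $n^{O(\log n/\alpha^2)}$. Dahan et al. [8] refined this using VC dimension. Our objective never exceeds $2n$, while its coefficients can be of order $t^{-1/2}$, so the scheme of [2] again gives an exponent of about $n^2/t$.

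Several of our tools are borrowed. The time derivative estimate in Lemma 1 is a form of the $L^p$ analyticity of symmetric Markov semigroups [17]. Bounding distances between rows by entropy growth follows Benjamini et al. [5]. The oscillating test functions in Lemma 2 adapt a device for comparing energy measures of local Dirichlet forms, found in Mosco [21]. We also use random low-diameter partitions [3, 20], and edge stretching as in [12].

## 3 Informativeness of Second Order Compatibility

We first define informativeness and state its order of magnitude. We then give a stability theorem and use it to compress graphs.

### 3.1 Pairwise Heat Kernel Distance

Let $\mathcal G_n$ be the set of connected graphs on $n\ge8$ nodes whose edge weights lie in $[1,n]$. It contains all connected unweighted graphs. Some lower bound on weights is needed to fix the unit of time. For $G=(V,E)\in\mathcal G_n$ with Laplacian $L$, write $P_t=e^{-tL}$ and $k_t(i,j)=P_t(i,j)$.

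Throughout, $b=\log n$, and $c,C$ are positive absolute constants that may change between occurrences. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of all entries, and $\|\cdot\|_\infty$ is the largest such sum over a row.

**Definition 1.** For $G,G'\in\mathcal G_n$ and a bijection $\pi$ between their nodes, let
$$\operatorname{cost}_t(\pi)=\frac1n\sum_{i,j}|k_t(i,j)-k'_t(\pi i,\pi j)|,\qquad D_t(G,G')=\min_\pi\operatorname{cost}_t(\pi).$$
The *informativeness* $\operatorname{Inf}(n,t,\epsilon)$ is the logarithm of the largest size of a family in $\mathcal G_n$ whose pairwise distances $D_t$ all exceed $\epsilon$.

The cost lies in $[0,2]$. It is the IQP objective of [13] divided by $n$, with the heat kernel signature at time $t$ as first order term. Since rows of $P_t$ sum to one, dropping the terms $i=j$ changes the cost by at most a factor of two.

**Theorem 1.** *For $0<\epsilon\le c$ and $1/n\le t\le cn^2$,*
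$$c\Big(\frac nt+\frac n{\sqrt t}\Big)\le \operatorname{Inf}(n,t,\epsilon)\le C\epsilon^{-5}\log^8 n\,\Big(\frac nt+\frac n{\sqrt t}\Big).$$
*The lower bound is attained by unweighted graphs. The upper bound remains true if $D_t$ is replaced by $\min_\pi\sup_{s\ge t}\operatorname{cost}_s(\pi)$.*

In particular, using all times after $t$ together gains at most a polylogarithmic factor over using $t$ alone.

### 3.2 General Stability Result

Spectral closeness alone does not make heat kernels close in $\ell^1$. At time $1/n$, the heat that has left a node of the complete graph is spread uniformly. In a sparsifier of linear size, a constant fraction of it typically sits on a few neighbors. We show that this cannot happen if the graph is changed only between nodes that the heat flow has already merged. Merging is measured by the pseudometric
$$\rho_\tau(x,y)=\sum_z|k_\tau(x,z)-k_\tau(y,z)|,$$
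which is nonincreasing in $\tau$.

We allow nodes to be removed as well. Given a nonempty set $T\subseteq V$ of *terminals*, let $H(x,u)$ be the probability that the random walk from $x$ first visits $T$ at $u$. Thus $H$ is harmonic extension from $T$. Put
$$S=H^\top LH,\qquad m=H^\top\mathbf 1,\qquad M=\operatorname{diag}(m),\qquad H^*=M^{-1}H^\top .$$
The Schur complement $S$ is the Laplacian of a connected graph on $T$. The masses $m_u$ are at least $1$ and sum to $n$. Both $H$ and $H^*$ are row stochastic.

**Theorem 2.** *Let $G\in\mathcal G_n$, $\tau,\delta>0$ and $0<\eta\le1/2$. Let $\tilde S$ be a graph Laplacian on $T$ with $(1-\eta)S\preceq\tilde S\preceq(1+\eta)S$. Assume that*

1. *$\rho_\tau(x,u)\le\delta$ whenever $H(x,u)>0$;*
2. *$\rho_\tau(u,v)\le\delta$ whenever $\tilde S_{uv}\ne S_{uv}$.*

*Then $Q_t=e^{-tM^{-1}\tilde S}$ satisfies, for every $t>0$,*
$$\|P_t-HQ_tH^*\|_\infty\le C\Big(\eta\, b^{1/2}+\delta\, b^{3/2}+b^{5/4}\sqrt{\tau/t}\Big).$$

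The bound involves no eigengap and does not grow with $t$. For $T=V$ it compares two graphs on the same nodes, whose edge sets may be very different.

### 3.3 Graph Compression

To apply Theorem 2, we partition $V$ into parts of small $\rho_\tau$-diameter and keep only the nodes on their boundaries. In the Schur complement we keep the few edges that are long in $\rho_\tau$ and sparsify the others. The boundary nodes account for the term $n/\sqrt t$, and the long edges for $n/t$.

**Theorem 3.** *Let $G\in\mathcal G_n$, $t>0$ and $0<\epsilon<1$. There are a set $T$ of at most $1+C\epsilon^{-2}b^{9/2}n/\sqrt t$ terminals and a weighted graph on $T$, with Laplacian $\tilde S$ and at most*
$$C\epsilon^{-4}b^{7}\Big(1+\frac n{\sqrt t}+\frac nt\Big)$$
*edges, such that $\|P_s-He^{-sM^{-1}\tilde S}H^*\|_\infty\le\epsilon$ for all $s\ge t$.*

The matrix $H$ may itself be complicated. It disappears when we average over the parts, which is why counting skeletons suffices for Theorem 1.

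## 4 Adjacency Distance at Every Time Scale

The limit theorem of [13] identifies the heat kernel distance with the adjacency distance near $t=0$. A similar identification holds at large times, on fewer nodes.

Let $X$ be a connected unweighted graph on $N$ nodes with maximum degree at most $d$. We call its nodes *hubs*. Let $\ell\ge1$ and $n$ be integers with $\mu:=\lfloor n/N\rfloor-d\ell\ge1$.

**Definition 2.** The *inflation* $\widehat X\in\mathcal G_n$ is obtained by replacing each edge of $X$ with a path of $\ell$ edges, and then attaching leaves to the hubs, as evenly as possible, until there are $n$ nodes.

Each hub receives between $\mu$ and $\mu+d\ell+1$ leaves. For a bijection $\phi$ between two such graphs $X,X'$, put
$$\Delta(\phi)=\frac1N\sum_{u,v}|L_X(u,v)-L_{X'}(\phi u,\phi v)|.$$
This is the adjacency cost, with the degree as first order term.

**Theorem 4.** *For each $d\ge2$ there is a constant $C_d$ with the following property. For every $s_0>0$ there is an integer $\Lambda>d$ such that, whenever $\mu\ge\Lambda\ell$ and $s:=t/(\mu\ell)\in[s_0/2,2s_0]$,*
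$$\big|D_t(\widehat X,\widehat X')-s\min_\phi\Delta(\phi)\big|\le C_ds^2 .$$
*Moreover, any bijection $\pi$ between the inflations yields, in polynomial time, a $\phi$ with $s\Delta(\phi)\le\operatorname{cost}_t(\pi)+C_ds^2$.*

With $\mu$ and $\ell$ both of order $\sqrt t$, the number of hubs is of order $n/\sqrt t$.

## 5 Matching Scheme

The same scale governs the difficulty of the IQP. Our scheme clusters the nodes of both graphs by $\rho_t$. It then enumerates sparse tables that specify how many nodes of each cluster go to each cluster of the other graph. Each table is completed to a bijection, and the best one is returned.

**Theorem 5.** *(a) Given the heat kernels of $G,G'\in\mathcal G_n$ at time $t$, and $0<\epsilon<1$, a bijection of cost at most $D_t(G,G')+\epsilon$ can be found in time*
$$\exp\big(C\epsilon^{-4}(1+n/\sqrt t)\log^2n\big).$$

*(b) Assume the Exponential Time Hypothesis. There is $\epsilon_1>0$ such that, for $0<a<2$ and $0<\beta<1-a/2$, no algorithm performs this task for $t=n^a$ and $\epsilon=\epsilon_1$ in time $\exp(O(n^\beta))$, even on unweighted graphs.*

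## 6 Conclusion

We defined the informativeness of the pairwise heat kernel distance and showed that it is $n/t+n/\sqrt t$ up to polylogarithmic factors. For $t\ge1$, the quantity $n/\sqrt t$ also governs the size of a total variation model of the heat flow and the exponent of approximate matching.

Our bounds do not determine the correct power of $\log n$ or the dependence on $\epsilon$. It would also be useful to construct the skeleton in nearly linear time, and to find the informativeness of restricted classes such as planar graphs.

# Supplementary Material

## A. Smoothing Estimates

For a Laplacian $S$ with weights $w$, write $\nabla f=f_x-f_y$ and, summing over unordered pairs,
$$\mathcal E_S(f,g)=\sum w_{xy}\nabla f\,\nabla g,\qquad \mathcal E_S(f)=\sum w_{xy}|\nabla f|^2 .$$
Expanding each term shows that
$$\Gamma_S(p,f):=\sum w_{xy}(p_x+p_y)(\nabla f)^2=2\mathcal E_S(pf,f)-\mathcal E_S(p,f^2).\tag{1}$$
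For $p>0$ we have the elementary inequalities
$$\frac{2(\nabla p)^2}{p_x+p_y}\le4(\nabla\sqrt p)^2\le\nabla p\,\nabla\log p\le(4+|\nabla\log p|)(\nabla\sqrt p)^2.\tag{2}$$
The last two hold because $\nabla p\,\nabla\log p/(\nabla\sqrt p)^2=2\xi\coth(\xi/2)$, where $\xi=\frac12\nabla\log p$.

**Lemma 1.** *Let $S$ be the Laplacian of a connected graph with node masses $m\ge1$ of total $n$. Let $Q_t=e^{-tM^{-1}S}$, and let $p_t(v)=Q_t(u,v)/m_v$ for a fixed node $u$. Then*
$$\int_0^\infty\mathcal E_S(p_s,\log p_s)\,ds\le b,\qquad\|\partial_tQ_t\|_\infty\le\frac{\sqrt b}t,\qquad\mathcal E_S(p_t,\log p_t)\le\frac{b^{3/2}}t .$$

*Proof.* We have $M\dot p=-Sp$. So the entropy $-\sum_v m_vp_s(v)\log p_s(v)$, which lies in $[0,b]$, has derivative $\mathcal E_S(p_s,\log p_s)$. This gives the first claim.

Fix $g$ and put $f_s=Q_{t-s}g$. By (1), the derivative of $\sum mp_sf_s^2$ is $\Gamma_S(p_s,f_s)$. Hence $\int_0^t\Gamma_S(p_s,f_s)\,ds\le Q_t(g^2)(u)$. Also $(\partial_tQ_t)g(u)=-\mathcal E_S(p_s,f_s)$ for every $s\in[0,t]$. Integrating in $s$ and using Cauchy–Schwarz with (2),
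$$t\,|(\partial_tQ_t)g(u)|\le\sqrt{\tfrac b2\,Q_t(g^2)(u)} .$$
Taking $|g|\le1$ gives the second claim.

For the third, take $g=\log p_t$. Since $p_t\le1$ and $z\log^2z$ increases on $(0,1/n]$, splitting at $p_t=1/n$ gives $\sum mp_t\log^2p_t\le2b^2$. ∎

We record three consequences for $G\in\mathcal G_n$, using unit masses.

First, Cauchy–Schwarz gives $\rho_\tau(x,y)^2\le4\sum_z\big(\sqrt{k_\tau(x,z)}-\sqrt{k_\tau(y,z)}\big)^2$. The kernel is symmetric and the weights are at least $1$, so (2) and Lemma 1 give
$$\sum_{xy\in E}\rho_\tau(x,y)^2\le4\sum_z\mathcal E_L\big(\sqrt{k_\tau(z,\cdot)}\big)\le\frac{nb^{3/2}}\tau.\tag{3}$$

Second, a function $f$ of mean zero satisfies $\|f\|_2^2\le n(\max f-\min f)^2\le n^2\mathcal E_L(f)$. This gives the first of the bounds
$$\big\|P_s-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_\infty\le\sqrt n\,e^{-s/n^2},\qquad\int_0^\infty\|LP_s\|_\infty\,ds\le Cb^{3/2}.\tag{4}$$
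For the integral, use $\|L\|_\infty\le2n^2$ on $[0,n^{-2}]$, Lemma 1 on $[n^{-2},n^3]$, and the first bound beyond $n^3$.

Third, let $\Pi$ average over the parts of a partition whose parts have $\rho_s$-diameter at most $\delta$. Then $\|P_s-\Pi P_s\|_1\le\delta n$, and likewise for the transpose. Multiplying by a doubly stochastic matrix does not increase $\|\cdot\|_1$, so
$$\|P_s-\Pi P_s\Pi\|_1\le2\delta n.\tag{5}$$

## B. Proof of Theorem 2

The next lemma turns a spectral inequality into an estimate weighted by a density $p$.

**Lemma 2.** *Let $S,\tilde S$ be Laplacians with $(1-\eta)S\preceq\tilde S\preceq(1+\eta)S$ and $\eta\le1$. Suppose that $|\nabla h|\le\delta$ on all pairs where their weights differ. Then for $p>0$ and $0<\lambda\le1/\delta$,*
$$|\mathcal E_S(p,h)-\mathcal E_{\tilde S}(p,h)|\le(2\eta+6\lambda\delta)\Big(\frac1\lambda\mathcal E_S(\sqrt p)+\lambda\Gamma_S(p,h)\Big).$$

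*Proof.* Put $q=\sqrt p$ and $\psi_j=q\exp(\mathrm i\lambda h+\mathrm ij\log q)$ for $j=-1,0,1$. On a pair $\{x,y\}$ write $a=q_xq_y$, $\xi=\nabla\log q$ and $\theta=\lambda\nabla h$. Then
$$\nabla p=2a\sinh\xi,\qquad(\nabla q)^2=2a(\cosh\xi-1)\ge a\xi^2,$$
$$|\nabla\psi_j|^2=(\nabla q)^2+2a\big(1-\cos(\theta+j\xi)\big).$$
With $Y=\mathcal E_S(q)+\lambda^2\Gamma_S(p,h)$, it follows that
$$\mathcal E_S(\psi_0)\le Y,\qquad\mathcal E_S(\psi_1)+\mathcal E_S(\psi_{-1})\le4Y.$$
It also follows that
$$\lambda\nabla p\,\nabla h=\tfrac12\big(|\nabla\psi_1|^2-|\nabla\psi_{-1}|^2\big)+R,\qquad R=2a(\theta\sinh\xi-\sin\theta\sin\xi).\tag{6}$$

Where the weights differ, $|\theta|\le\lambda\delta\le1$. There the inequalities $|\sinh\xi-\sin\xi|\le2(\cosh\xi-1)$ and $|\theta-\sin\theta|\le|\theta|^3/6$ give
$$|R|\le2|\theta|(\nabla q)^2+\tfrac13a|\theta|^3\le2\lambda\delta\,|\nabla\psi_0|^2 .$$

Multiply (6) by $w_{xy}-\tilde w_{xy}$ and sum. The spectral hypothesis applies to complex vectors, so the first term contributes at most $2\eta Y$. The remainder contributes at most $2\lambda\delta\big(\mathcal E_S(\psi_0)+\mathcal E_{\tilde S}(\psi_0)\big)\le6\lambda\delta Y$. ∎

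We now prove the theorem. Put $\kappa=8\eta\sqrt b+48\delta b$. We may assume $\kappa\le1/2$ and $\tau\le t$, since otherwise the claim is trivial. Fix $u\in T$ and $g:V\to[-1,1]$, and let $p_s=Q_s(u,\cdot)/m$.

Hypothesis 1 implies that every function of the form $F=P_\tau z$ satisfies
$$\|F|_T-H^*F\|_\infty\le\delta\|z\|_\infty,\qquad\|F-H(F|_T)\|_\infty\le\delta\|z\|_\infty.\tag{7}$$
The rows of $LH$ vanish outside $T$ and form $S$ on $T$. Therefore, for all $F$,
$$H^\top LF=S(F|_T).\tag{8}$$

**Step 1: comparing the two flows.** For $0\le s\le t$, let $F_s=P_{t-s+\tau}g$ and $f_s=F_s|_T$. Then $\dot f_s=(LF_s)|_T$. By (8), and by (7) with $z=LP_{t-s}g$,
$$\dot f_s=M^{-1}Sf_s+e_s,\qquad\|e_s\|_\infty\le\delta\|LP_{t-s}\|_\infty .$$
Let $h_s=f_s+\kappa f_s^2$ and $\Phi(s)=\sum_vm_vp_s(v)h_s(v)$. Using $M\dot p=-\tilde Sp$ and (1),
$$\Phi'(s)\ge\mathcal E_S(p_s,h_s)-\mathcal E_{\tilde S}(p_s,h_s)+\kappa\Gamma_S(p_s,f_s)-2\|e_s\|_\infty .$$

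We have $|\nabla h_s|\le2|\nabla f_s|$. By hypothesis 2, this is at most $2\delta$ where the weights differ. Lemma 2, with $2\delta$ and $\lambda=\sqrt b$, bounds the difference of the two forms by
$$\frac\kappa{4b}\mathcal E_S(\sqrt{p_s})+\kappa\Gamma_S(p_s,f_s).$$
Hence $\Phi'(s)\ge-\frac{\kappa}{4b}\mathcal E_S(\sqrt{p_s})-2\|e_s\|_\infty$.

Since $S\preceq2\tilde S$, Lemma 1 for $\tilde S$ and (2) give $\int_0^t\mathcal E_S(\sqrt{p_s})\,ds\le b/2$. With (4) we get $\Phi(t)\ge\Phi(0)-\kappa-C\delta b^{3/2}$. Now $\Phi(0)\ge f_0(u)$ and $\Phi(t)\le Q_tf_t(u)+\kappa$. Applying this to $g$ and $-g$, and then using (7), we obtain
$$|P_{t+\tau}g(u)-Q_tH^*P_\tau g(u)|\le C(\eta b^{1/2}+\delta b^{3/2}).\tag{9}$$

**Step 2: removing $P_\tau$.** Row $u$ of $Q_tH^*$ is the probability vector $\nu=Hp_t$. Put $\bar p=p_t+1/n$ and $\bar\nu=H\bar p=\nu+1/n$, so that $\bar\nu$ has total mass $2$. By Cauchy–Schwarz and $I-P_\tau\preceq\tau L$,
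$$\|P_\tau\nu-\nu\|_1\le\sum_{x,y}k_\tau(x,y)|\bar\nu_x-\bar\nu_y|\le4\sqrt{\tau\,\mathcal E_L(\sqrt{\bar\nu})}.$$
Using (2), (8), the bounds $1/n\le\bar p\le2$, and Lemma 1 for $\tilde S$,
$$4\mathcal E_L(\sqrt{\bar\nu})\le\mathcal E_L(\bar\nu,\log\bar\nu)=\mathcal E_S(\bar p,\log\bar p)\le Cb\,\mathcal E_S(\sqrt{\bar p})\le Cb\,\mathcal E_S(\sqrt{p_t})\le\frac{Cb^{5/2}}t .$$
So $Q_tH^*P_\tau g(u)=\langle P_\tau\nu,g\rangle$ is within $Cb^{5/4}\sqrt{\tau/t}$ of $\langle\nu,g\rangle=Q_tH^*g(u)$.

**Step 3: extending to $V$.** Combine Step 2 with (9) for every $u\in T$, and apply $H$. By (7), $H((P_{t+\tau}g)|_T)$ is within $\delta$ of $P_{t+\tau}g$. By Lemma 1, the latter is within $\sqrt b\,\tau/t$ of $P_tg$. Taking the supremum over $g$ proves the theorem. ∎

## C. Proof of Theorem 3

We use two published results.

- Every pseudometric on $n$ points has a random partition into parts of diameter at most $\delta$ that splits each closed ball of radius $r$ with probability at most $Cr\log n/\delta$ [3, 20].
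- Every weighted graph on $N$ nodes has a reweighted subgraph with at most $CN/\eta^2$ edges whose Laplacian lies between $1-\eta$ and $1+\eta$ times the original [4].

Set
$$\eta=c\epsilon b^{-1/2},\qquad\delta=c\epsilon b^{-3/2},\qquad\tau=c^2\epsilon^2b^{-5/2}t,$$
so that the bound of Theorem 2 is at most $\epsilon$ at all times $s\ge t$. By (3),
$$Z:=\sum_{xy\in E}\rho_\tau(x,y)^2\le C\epsilon^{-2}b^4n/t .$$

Partition $(V,\rho_\tau)$ at random, and let $T$ consist of the nodes with a neighbor in another part. Put $r_x=\max_{xy\in E}\rho_\tau(x,y)$. If $x\in T$, the ball of radius $r_x$ around $x$ is split. Since $\sum_xr_x\le\sqrt{2nZ}$, some partition has
$$|T|\le Cb\sqrt{nZ}/\delta\le C\epsilon^{-2}b^{9/2}n/\sqrt t .$$
If there is only one part, let $T$ be any single node.

A walk visits $T$ before leaving its part. So $H(x,\cdot)$ is supported in the part of $x$, and hypothesis 1 holds.

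For distinct terminals, $S_{uv}=-\sum_xw_{ux}H(x,v)$, and every nonterminal neighbor of $u$ lies in the part of $u$. Hence $S_{uv}=-w_{uv}$ when $u$ and $v$ lie in different parts. Every edge of $S$ with $\rho_\tau>\delta$ is therefore an edge of $G$. There are at most $Z/\delta^2\le C\epsilon^{-4}b^7n/t$ such edges.

Keep these edges unchanged, and sparsify the graph formed by the other edges of $S$ to $C|T|/\eta^2$ edges. The resulting $\tilde S$ satisfies the spectral inequality and hypothesis 2, so Theorem 2 applies. ∎

## D. Proof of Theorem 4

Since $\Delta\le4d$ and costs are at most $2$, we may assume $s\le1/(4d)$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $d$ and $s_0$ fixed, uniformly in everything else. The constant $C_d$ may grow from line to line.

Let $L$ and $P_t$ belong to $\widehat X$. For each hub $u$, choose a *core* $U_u$ consisting of $\mu$ of its leaves. Let $J$ be the isometry with columns $\mathbf 1_{U_u}/\sqrt\mu$.

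**Step 1: operator norm.** Take the hubs as terminals, so that $S=L_X/\ell$. The matrix $H-\sqrt\mu J$ is nonnegative, with row sums at most $1$ and column sums at most $4d\ell$. Thus $\|H/\sqrt\mu-J\|_{\rm op}=o(1)$.

Let $(I+tL)f=h$ with $\|h\|_2=1$. Then $\|f\|_2\le1$ and $t\mathcal E_L(f)\le1$. Write $f=Hg+f_0$, where $g=f|_T$. Since $f_0$ vanishes on the hubs,
$$\|f_0\|_2^2\le\ell^2\mathcal E_L(f_0)\le\ell^2\mathcal E_L(f)\le\ell/(s\mu)=o(1).$$
Also $\sqrt\mu\|g\|_2\le\|Hg\|_2\le1+o(1)$, so $f=J\sqrt\mu g+o(1)$ in $\ell^2$.

Applying $H^\top/\sqrt\mu$ to the equation for $f$ and using (8) gives $(I+sL_X)\sqrt\mu g=J^\top h+o(1)$. Hence
$$\|(I+tL)^{-1}-J(I+sL_X)^{-1}J^\top\|_{\rm op}=o(1).$$
The function $z\mapsto e^{1-1/z}$, with value $0$ at $0$, is a uniform limit of polynomials on $[0,1]$. Applying it to both matrices gives $\|P_t-Je^{-sL_X}J^\top\|_{\rm op}=o(1)$.

**Step 2: entrywise norm.** Let $K=J(I-sL_X)J^\top$. This matrix is nonnegative, has total mass $N\mu=(1-o(1))n$, and has at most $(d+1)N\mu^2$ nonzero entries.

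Leaves of one hub are interchangeable, and the difference of two of their indicators is an eigenvector of $L$ with eigenvalue $1$. So for $x\in U_u$ and $y\in U_v$,
$$\mu k_t(x,y)\ge(J^\top P_tJ)_{uv}-e^{-t}\ge(I-sL_X)_{uv}-C_ds^2-o(1).$$
Here we used $t\ge s_0\Lambda/2$. For large $\Lambda$, the positive part of $K-P_t$ therefore has mass at most $C_ds^2n$. Comparing total masses gives $\|P_t-K\|_1\le C_ds^2n$.

It now suffices to work with $K$ and the corresponding matrix $K'$ for $X'$. Let $\overline{\operatorname{cost}}$ denote the cost computed from them.

**Step 3: bijections.** Mapping cores to cores according to $\phi$ gives $\overline{\operatorname{cost}}\le s\Delta(\phi)$.

Conversely, let $\pi$ be given. If $\overline{\operatorname{cost}}(\pi)\ge4ds$, any $\phi$ will do. Otherwise put $\gamma_{uv}=|\pi U_u\cap U'_v|/\mu$. An ordered pair in one core whose image is not in one core contributes at least $1/(2\mu)$ to $n\,\overline{\operatorname{cost}}(\pi)$. Since $n\le2N\mu$,
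$$\sum_u\big(1-\max_v\gamma_{uv}\big)\le\sum_u\Big(1-\sum_v\gamma_{uv}^2\Big)\le16dsN .$$

Row and column sums of $\gamma$ are at most $1$, so some bijection $\phi$ has $\phi u=v$ whenever $\gamma_{uv}>1/2$. It satisfies $\sum_u(1-\gamma_{u,\phi u})\le32dsN$. Counting only the nodes that $\pi$ moves according to $\phi$,
$$n\,\overline{\operatorname{cost}}(\pi)\ge s\mu\sum_{u,v}\gamma_{u,\phi u}\gamma_{v,\phi v}\,|L_X(u,v)-L_{X'}(\phi u,\phi v)|\ge s\mu N\big(\Delta(\phi)-C_ds\big).$$
The last step uses that each row of the difference has $\ell^1$ norm at most $4d$. As $\mu N=(1-o(1))n$, both claims follow. ∎

## E. Proof of Theorem 1

**Upper bound.** Apply the construction of Section C, and let $\Pi$ average over its parts. By Theorem 3 and (5), the matrix $B_s=\Pi HQ_sH^*\Pi$ satisfies $\|P_s-B_s\|_1\le3\epsilon n$ for $s\ge t$. Because $H$ respects the partition, for nodes $x,y$ in parts $U,W$,
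$$B_s(x,y)=\frac1{|U||W|}\sum_{u\in U\cap T}\ \sum_{v\in W\cap T}m_uQ_s(u,v).$$

Number the terminals and the parts. Each part contains a terminal. The *record* of $G$ lists the sizes of the parts, the part of each terminal, the edges of $\tilde S$, and the weights and masses rounded down to multiples of $\zeta=(\epsilon/n)^6$. Weights are at most $\max_u\tilde S_{uu}\le2\max_uL_{uu}\le2n^2$. For $t\le n^2$, the number of records is therefore at most
$$\exp\big(C\epsilon^{-5}b^8(n/t+n/\sqrt t)\big).$$

Suppose that $G$ and $G'$ have the same record, and let $\pi$ map parts to corresponding parts. Their generators $M^{-1}\tilde S$ differ by at most $6n^2\zeta$ in $\|\cdot\|_\infty$. Duhamel's formula gives $\|Q_s-Q_s'\|_\infty\le6n^2\zeta s$.

For $t\le s\le n^2\log(n/\epsilon)$, the matrices $B_s$ and $B'_s$, aligned by $\pi$, thus differ in $\|\cdot\|_1$ by at most $n\zeta+6n^3\zeta s\le\epsilon n$. So $\operatorname{cost}_s(\pi)\le7\epsilon$. For larger $s$, (4) gives $\operatorname{cost}_s(\pi)\le2\epsilon$. Replacing $\epsilon$ by $\epsilon/7$ proves the upper bound in its stronger form.

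**Lower bound.** We begin with a Gilbert–Varshamov argument.

**Lemma 3.** *There are absolute constants $\gamma>0$ and $r_0\in\mathbb N$ such that, for integers $r_0\le r\le N/2$, there are at least $e^{Nr/100}$ connected unweighted graphs on $N$ nodes, of maximum degree at most $r+1$, any two of which differ in at least $\gamma Nr$ edges under every relabeling.*

*Proof.* Take $r$ disjoint groups of $g=\lfloor N/r\rfloor\ge2$ nodes, and join every two groups by a perfect matching. This gives
$$(g!)^{\binom r2}\ge\exp\big(\tfrac1{32}Nr\log(N/r)\big)$$
graphs. The number of graphs within $2\gamma Nr$ edge changes of some relabeling of a given one is at most
$$\exp\Big(N\log N+2\gamma Nr\log\frac{eN}{2\gamma r}\Big)\le\exp\big(\tfrac1{64}Nr\log(N/r)\big).$$
This holds for small $\gamma$ and large $r_0$, since $N/r\ge2$ and $\log N\le(1+\log_2r)\log(N/r)$.

Greedy selection leaves at least $e^{Nr/100}$ graphs at pairwise distance $2\gamma Nr$ or more. Add the edges of a fixed Hamiltonian path to each. Distances drop by at most $2N$, which is at most $\gamma Nr$ for large $r_0$. ∎

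Put $d=r_0+1$. Apply Theorem 4 with $s_0=\gamma r_0/(2C_d)$ to obtain $\Lambda$, and put $t_1=2s_0\Lambda$. All of these are absolute constants. The condition $1/n\le cn^2$ lets us assume that $n$ is large. In the first two cases below, $L$ and $L'$ belong to arbitrary relabelings of two members of the family.

*Case $1/n\le t\le1/(2d)$.* Use Lemma 3 with $N=n$ and $r=\lfloor1/(2t)\rfloor-1$. The matrix $W=I-2tL$ is doubly stochastic, and $P_t=e^{-1/2}\sum_j2^{-j}W^j/j!$. Since $\|W^j-W'^j\|_1\le j\|W-W'\|_1$, separating the term $j=1$ gives
$$\|P_t-P'_t\|_1\ge(2e^{-1/2}-1)\,t\,\|L-L'\|_1\ge cn .$$
The family has at least $e^{cn/t}$ members.

*Case $1/(2d)\le t\le t_1$.* Use $N=n$ and $r=r_0$. Both spectra lie in $[0,2d]$, where $|e^{-t\lambda}-e^{-t\lambda'}|\ge te^{-2dt}|\lambda-\lambda'|$. Expanding the Frobenius norm in the two eigenbases gives
$$\|P_t-P_t'\|_1\ge\|P_t-P_t'\|_F^2\ge t^2e^{-4dt}\|L-L'\|_F^2\ge cn .$$
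The family has at least $e^{cn}$ members.

*Case $t_1\le t\le cn^2$.* Put
$$\ell=\lfloor\sqrt{t/t_1}\rfloor,\qquad\mu_0=t/(s_0\ell),\qquad N=\lfloor n/\mu_0\rfloor .$$
Then $2\Lambda\ell\le\mu_0\le C\sqrt t$, and $N\ge2r_0$ if $c$ is small. It follows that $\mu\in[\mu_0/2,2\mu_0]$, so Theorem 4 applies. Inflate the family of Lemma 3 with $r=r_0$. This gives at least $e^{cn/\sqrt t}$ graphs with pairwise distances
$$D_t\ge s(2\gamma r_0-C_ds)\ge s_0\gamma r_0/2 .\qquad∎$$

## F. Proof of Theorem 5

**(a)** By (3) and Cauchy–Schwarz, any spanning tree of $G$ has total $\rho_t$-length at most $nb^{3/4}/\sqrt t$. So does a minimum spanning tree of $\rho_t$. List the nodes in depth-first order along the latter. The consecutive distances sum to at most twice this bound.

Put $k=\lceil1+2nb^{3/4}/(\epsilon\sqrt t)\rceil$ and $R=\lceil\epsilon^{-2}\rceil$. If $kR>\epsilon n$, exhaustive search meets the time bound. Otherwise, cut the list into at most $k$ parts of diameter at most $\epsilon$. Subdivide these into at most $2k$ parts of size at most $2n/k$, and do the same for $G'$.

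By (5), replacing the kernels by their block averages $B,B'$ changes every cost by at most $4\epsilon$. The new cost depends only on the table $\gamma_{UU'}=|\pi U\cap U'|$. It equals $2-2\Omega(\gamma)/n$, where
$$\Omega(\gamma)=\sum_{U,U',W,W'}\gamma_{UU'}\gamma_{WW'}\min(B_{UW},B'_{U'W'}).$$
The function $\Omega$ is nondecreasing in each entry. On tables whose row sums are at most the part sizes, lowering entries by a total of $z$ lowers $\Omega$ by at most $2z$, because $\sum_W|W|B_{UW}=1$.

Let $\gamma$ be the table of an optimal bijection. For each part $U$, draw $R$ independent targets with law $\gamma_{U\cdot}/|U|$, and give each the weight $|U|/R$. The resulting table $\hat\gamma$ has the correct row sums and at most $2kR$ nonzero entries. Independence of distinct draws gives $\mathbb E\,\Omega(\hat\gamma)\ge(1-1/R)\Omega(\gamma)$.

The sum of column $U'$ has mean $|U'|$ and variance at most $2n|U'|/(kR)$. So the expected total excess of the columns is at most $2n/\sqrt R\le2\epsilon n$. Remove the excess, and then round all entries down, which removes at most $2kR\le2\epsilon n$ more. For some outcome we obtain an integer table with at most $2kR$ nonzero entries, with row and column sums at most the part sizes, and with value at least $\Omega(\gamma)-9\epsilon n$.

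This table is realized by a partial matching. Every completion of that matching has cost at most $D_t+26\epsilon$. The algorithm enumerates all $n^{O(kR)}$ such tables, completes each one, and returns the bijection of least cost. Rescaling $\epsilon$ proves (a).

**(b)** In the traveling salesman problem with distances one and two, the input is a graph $X$ on $N$ nodes. Edges have length $1$ and other pairs have length $2$. Papadimitriou and Yannakakis [22] showed that this problem is MAX SNP-hard under L-reductions, even when $X$ has bounded degree. Since $N$ is at most the optimum, an L-reduction from Max 3SAT makes $N$ at most linear in the number of clauses.

By [10], a 3SAT instance reduces to an instance with a constant gap whose size is larger by a polylogarithmic factor. By [14], the Exponential Time Hypothesis excludes time subexponential in the number of clauses. Together these results give constants $d\ge2$ and $\gamma_1>0$ such that, for every $\alpha<1$, no algorithm finds a tour within $\gamma_1N$ of optimal on graphs of maximum degree $d$ in time $\exp(O(N^\alpha))$.

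After decreasing $\gamma_1$, we may assume that $X$ is connected and large. Indeed, up to an additive $1$, the problem is to cover as many edges as possible by node-disjoint paths, and this optimum is additive over components. Components of bounded size can be solved exactly, and each larger component loses at most one further edge.

Let $X'$ be the $N$-cycle. A bijection $\phi$ from $X$ to $X'$ is a tour, and $N\Delta(\phi)$ is four times its length plus a term depending only on $X$.

Fix a small $s_0$, and take $\Lambda$ from Theorem 4. Put $n=N(\Lambda+d)\ell$, so that $\mu=\Lambda\ell$. For $t=n^a$,
$$s=\frac{(N(\Lambda+d))^a}{\Lambda\,\ell^{2-a}} .$$
This exceeds $2s_0$ at $\ell=1$, tends to zero, and drops by a factor of at most $4$ when $\ell$ increases by one. So some integer $\ell$ gives $s\in[s_0/2,2s_0]$. For that $\ell$ we have $n^{1-a/2}=n/\sqrt t=O(N)$.

Take $\epsilon_1=s_0^2$. By Theorem 4, a bijection between $\widehat X$ and $\widehat X'$ of cost at most $D_t+\epsilon_1$ yields $\phi$ with
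$$\Delta(\phi)\le\min\Delta+(4C_d+2)s_0 .$$
For small $s_0$, this is a tour within $\gamma_1N$ of optimal. An algorithm as in (b) would find it in time $\exp(O(N^{\beta/(1-a/2)}))$, contradicting the Exponential Time Hypothesis. ∎
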